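# The cost of support along coloring sequences: conditional quadratic lower bounds for unfounded set propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer set solvers combine a local propagation, corresponding to Fitting's operator, with the detection of unfounded sets. Along one branch of the search on a program of size $N$, the first takes total time $O(N)$ and the second $O(N^2)$. We show that, when choices arrive one at a time, the exponent 2 cannot be lowered unless exhaustive search can be sped up in general. Specifically, total time $O(N^\beta)$ would allow every function on $k$ bits with a circuit of size $s$ to be inverted on random inputs in time $2^{\beta k/2}s^{O(1)}$. The quadratic bound also follows from each of two worst-case hypotheses, one of which is a weakening of the Hitting Set conjecture. It holds for randomized algorithms with polynomial preprocessing, for bodies of at most two literals, and for support-driven choices that never cause a conflict. Under any of the three hypotheses, we also obtain optimal exponents for shorter branches, for delayed unfounded set checks, and for Horn satisfiability under deletions.

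**Keywords:** answer set programming, coloring sequences, unfounded sets, decremental algorithms, conditional lower bounds

## 1 Introduction

Propagation is affordable in backtracking search because it is incremental. With suitable counters, all unit propagation along one branch costs no more than reading the formula. Answer set solvers need a second form of propagation, which finds the rules that have lost every non-circular derivation. Solvers such as `smodels` and `clasp` do this incrementally as well, by repairing stored derivations (Simons et al. 2002; Gebser et al. 2012). However, the known worst-case bound for a whole branch is quadratic, as it is for starting afresh after each choice.

Konczak, Linke and Schaub (2006) separate the two forms of propagation. They describe a branch as a sequence of colorings of the rule dependency graph. An operator $\mathcal P$ inspects the neighbors of a rule, while an operator $\mathcal U$ relies on a global support graph. To reduce the cost of $\mathcal U$, they restrict choices to supported rules and propose two strategies. Strategy V postpones the treatment of unfounded rules to the end of the branch. Strategy VI keeps the full strength of $\mathcal U$ and replaces it by an incremental variant. This raises the question of how much any incremental variant can save.

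We show that, in the worst case and under weak hypotheses, it cannot save a polynomial factor. Suppose an algorithm receives the choices one at a time and reports the color of a single rule after each. If it handles every branch in time $O(N^\beta)$, then brute-force search through $2^k$ keys can be replaced by a search costing about $2^{\beta k/2}$. A linear-time implementation would thus give a classical square-root speedup of key search for every cipher. Conversely, if some efficiently computable function takes time $2^{(1-o(1))k}$ to invert, then a branch costs $N^{2-o(1)}$ under strategy VI and $O(N)$ under strategy V.

The obstacle to proving this is that the hard instances become easy, indeed solvable in linear time, once the choices are known in advance. It is simple to make one support check perform a search. But choices cannot be withdrawn within a branch, so the check normally uses up the program. We construct a program in which a *successful* search can be closed off by sacrificing only the small part that holds its solution. A branch can then contain many searches whose solutions we know, and their average cost is small. An algorithm cannot distinguish these from a search whose solution we want to find.

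Section 2 fixes notation, and Section 3 states the problem with its upper bounds. Section 4 gives the construction, and Section 5 derives the lower bounds. Section 6 discusses related work and the limits of the results, and Section 7 concludes. Appendix A collects auxiliary results, and Appendix B contains the proofs.

## 2 Definitions and notation

A (normal) *program* $\Pi$ is a finite set of rules
$$p_0\leftarrow p_1,\dots,p_m,\mathit{not}\ p_{m+1},\dots,\mathit{not}\ p_n .$$
For such a rule $r$, let $\mathit{head}(r)=p_0$, $\mathit{body}^+(r)=\{p_1,\dots,p_m\}$ and $\mathit{body}^-(r)=\{p_{m+1},\dots,p_n\}$. The *size* $\|\Pi\|$ is the number of occurrences of atoms. A program $\Delta$ without negation is *basic*, and $\mathit{Cn}(\Delta)$ is its least model.

The *rule dependency graph* has the rules as vertices. It has a 0-edge $(r,r')$ if $\mathit{head}(r)\in \mathit{body}^+(r')$, and a 1-edge if $\mathit{head}(r)\in \mathit{body}^-(r')$. A partial *coloring* is a pair $C=(C_\oplus,C_\ominus)$ of disjoint sets of rules. With respect to $C$, a rule $r$ is

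- *supported* if $\mathit{body}^+(r)\subseteq \mathit{head}(C_\oplus)$;
- *unsupported* if all rules for some atom of $\mathit{body}^+(r)$ lie in $C_\ominus$;
- *blocked* if $\mathit{body}^-(r)$ meets $\mathit{head}(C_\oplus)$;
- *unblocked* if all rules for all atoms of $\mathit{body}^-(r)$ lie in $C_\ominus$.

Operator $\mathcal P$ gives color $\oplus$ to the rules that are supported and unblocked, and color $\ominus$ to those that are unsupported or blocked. Let $X$ be the least model of the rules outside $C_\ominus$, with their negative bodies deleted. The *maximal support graph* consists of the rules $r\notin C_\ominus$ with $\mathit{body}^+(r)\subseteq X$. Operator $\mathcal U$ gives color $\ominus$ to all other rules. An operator fails if some rule would get both colors.

A *choice* colors one uncolored rule. A *coloring sequence* starts from the empty coloring and alternates between propagation and choices. We use three strategies of Konczak et al., with their numbering.

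- **II** allows any choice and closes each coloring under $\mathcal P$ and $\mathcal U$.
- **VI** does the same, but chooses supported rules only. Its operator $\mathcal V$ agrees with $\mathcal U$ on the colorings that occur.
- **V** chooses supported rules and closes under $\mathcal P$ alone. At the end, it colors the remaining rules $\ominus$ and checks closure under $\mathcal P$.

A sequence is *successful* if it reaches a total coloring without failure. For each strategy, the sets $\mathit{head}(C_\oplus)$ reached by successful sequences are exactly the answer sets.

Algorithms run on a random access machine with words of logarithmic length. Circuits use constants, negation, and binary conjunction and disjunction. Their size counts inputs, gates and outputs.

## 3 Propagation along a coloring sequence

Our lower bounds need only programs in which negation serves to switch facts on and off.

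**Definition 1.** Let $\Sigma$ be a finite set of *switches*. Let $\Delta$ be a basic program in which the atoms $\mathit{on}_\sigma$ occur only in bodies and the atoms $\mathit{off}_\sigma$ do not occur. Let $g$ be an atom heading exactly one rule of $\Delta$, the *goal rule*.

The corresponding *switch program* is
$$\Pi=\Delta\cup\{\mathit{on}_\sigma\leftarrow \mathit{not}\ \mathit{off}_\sigma,\ \ \mathit{off}_\sigma\leftarrow \mathit{not}\ \mathit{on}_\sigma\mid\sigma\in\Sigma\}.$$
It is *binary* if every body has at most two literals and every atom heads at most two rules.

The rule dependency graph of a binary program has in-degree at most four, and hence linear size. To *turn off* $\sigma$ is to choose color $\oplus$ for the rule with head $\mathit{off}_\sigma$. For $Z\subseteq\Sigma$, put
$$X_Z=\mathit{Cn}(\Delta\cup\{\mathit{on}_\sigma\leftarrow\ \mid\sigma\notin Z\}).$$

**Example 1.** Let $\Delta$ consist of
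$$a\leftarrow \mathit{on}_1,\qquad b\leftarrow \mathit{on}_2,\qquad a\leftarrow b,\qquad b\leftarrow a,\qquad g\leftarrow a,b .$$
After switch 1 is turned off, $g$ is still derivable. After switch 2 is turned off as well, $\mathcal P$ leaves the last three rules uncolored, whereas $\mathcal U$ colors them $\ominus$.

**Theorem 3.1.** *Let $\Pi$ be a switch program.*

*Then turning off distinct switches, in any order, yields a prefix of a successful coloring sequence of strategies II and VI. Once the switches in $Z$ are off, the goal rule has color $\ominus$ iff $g\notin X_Z$.*

Every implementation of these strategies that takes its choices from an arbitrary heuristic therefore solves the following problem.

**Definition 2.** A *propagator* receives a switch program $\Pi$ and a bound $N\ge\|\Pi\|$, and may preprocess them. Switches are then turned off one at a time. After each choice, and before seeing the next, it reports whether $g\in X_Z$.

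A propagator may be randomized. For every sequence fixed in advance, each report must be correct with probability at least $2/3$. Time bounds refer to the total time for a sequence, in the worst case. A propagator need not store a coloring or a support graph.

The following upper bounds are standard.

**Theorem 3.2.** *Let $\Pi$ be a program of size $N$.*

*Then we have the following.*

1. *All propagation in a coloring sequence of strategy V takes time $O(N)$.*
2. *For strategies II and VI, it takes time $O(N^2)$. For a switch program, $q$ choices can be handled in time $O(qN)$.*
3. *For a switch program and a sequence known in advance, all reports can be computed in time $O(N)$.*

By the last item, no reduction that writes down its sequence beforehand can prove a superlinear lower bound.

## 4 Searching by support

Let $K\ge2$ be a power of two. Let $f_1,\dots,f_K:\{0,1\}^\ell\to\{0,1\}$ be given by circuits of size at most $s$. We build a program that can be asked repeatedly whether some $f_j$ accepts an input $x$.

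Inputs travel through the nonblocking network of Cantor (1971), recalled in Lemma A.1. This is an acyclic graph with *entries* $p_1,\dots,p_K$ and *exits* $o_1,\dots,o_K$. It has $O(K\log^2K)$ edges, depth $O(\log K)$, and in- and out-degrees at most two. Given any vertex-disjoint paths from entries to exits, every unused entry can be joined to every unused exit by a path avoiding them.

Put $\Lambda=\{1,\dots,\ell\}\times\{0,1\}$ and $\Lambda(x)=\{(m,x_m)\mid 1\le m\le \ell\}$. Every vertex $u$ gets atoms $\mathit{val}(u,\lambda)$ for $\lambda\in\Lambda$, and an atom $\mathit{ack}(u)$.

For each $j$, we write the circuit for $f_j$ as a basic program $\Delta_j$ of size $O(s)$. It has two private atoms per gate, one for each truth value. For instance, a gate $c=a\wedge b$ gives the rules $c^1\leftarrow a^1,b^1$ and $c^0\leftarrow a^0$ and $c^0\leftarrow b^0$. The inputs are read from the atoms $\mathit{val}(o_j,\lambda)$, and output 1 yields $\mathit{ack}(o_j)$. Thus
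$$\mathit{ack}(o_j)\in \mathit{Cn}\big(\Delta_j\cup\{\mathit{val}(o_j,\lambda)\leftarrow\ \mid\lambda\in\Lambda(x)\}\big)\iff f_j(x)=1. \tag{1}$$

**Definition 3.** The switch program $\Pi(f_1,\dots,f_K)$ has a switch for each edge $(u,v)$ of the network and for each pair $(i,\lambda)$ with $1\le i\le K$ and $\lambda\in\Lambda$. Its goal is $g_K$. Its basic part consists of $\Delta_1,\dots,\Delta_K$, the fact $g_0\leftarrow$, and the rules
$$\mathit{val}(p_i,\lambda)\leftarrow g_{i-1},\ \mathit{on}_{(i,\lambda)} \tag{2}$$
$$\mathit{val}(v,\lambda)\leftarrow \mathit{val}(u,\lambda),\ \mathit{on}_{(u,v)} \tag{3}$$
$$\mathit{ack}(u)\leftarrow \mathit{ack}(v),\ \mathit{on}_{(u,v)} \tag{4}$$
$$g_i\leftarrow g_{i-1},\ \mathit{ack}(p_i). \tag{5}$$

This program is binary and has size $O(Ks\log^2K)$. Values flow towards the circuits, and acknowledgments flow back. An entry can send values only after the previous entry has been acknowledged.

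We group choices into rounds. Round $i$ reserves a path $P_i$. Vertices on reserved paths are *busy*, and all others are *free*. A circuit $f_j$ is busy or free according to its exit $o_j$.

**Definition 4.** Suppose that $h<K$ rounds have been played. Round $h+1$ has two parts.

1. To *load* an input $x$, turn off all switches $(h+1,\lambda)$ with $\lambda\notin\Lambda(x)$.
2. To *commit* to a free circuit $f_j$ with $f_j(x)=1$, reserve a path $P_{h+1}$ of free vertices from $p_{h+1}$ to $o_j$. Turn off every edge that is still on, has an end on $P_{h+1}$, and does not belong to $P_{h+1}$.

A round consists of $\ell+O(\log K)$ choices. Loading requires no knowledge of a solution, while committing does.

**Theorem 4.1 (Search by support).** *Let $Z$ be the set of switches turned off by $h<K$ complete rounds, followed by the loading of $x$.*

*Then $g_K\in X_Z$ iff $f_j(x)=1$ for some free circuit $f_j$.*

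The entries of future rounds still have all their switches on, so they would feed both truth values into every free circuit. But they depend on $g_{h+1}$, so any support they offer to $g_{h+1}$ is circular. Past rounds are confined to their paths. Hence each round poses a fresh search over the free circuits and uses up only one of them.

## 5 Lower bounds

### 5.1 Exhaustive search

An algorithm *inverts* a function $F$ on $\{0,1\}^k$ if, given a circuit for $F$ and the value $F(z)$ of a uniformly random $z$, it finds a preimage with probability at least $1/2$.

**Theorem 5.1 (Lower bound, I).** *Let $1\le\beta<2$. Suppose some propagator handles binary switch programs in total time $O(N^\beta)$, including preprocessing.*

*Then one algorithm inverts every function on $\{0,1\}^k$ with a circuit of size $s$ in expected time $2^{\beta k/2}s^{O(1)}$.*

Thus, if some family of polynomial-size circuits takes time $2^{ck}$ to invert, where $1/2<c\le1$, then no propagator has an exponent below $2c$.

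The reduction lets half of the key select a circuit and puts the other half into the input. It first plays a random number of rounds with keys of its own. It then tries each value of the other half, undoing the load each time. Undoing is performed by the reduction on the propagator's memory, so the propagator itself never sees any backtracking.

### 5.2 Short sequences, preprocessing, and worst-case hypotheses

We now allow any polynomial preprocessing time and ask only for an improvement on sequences of some fixed polynomial length. Given circuits $f_1,\dots,f_n$ on common inputs, call $x$ *positive* if some $f_j$ accepts it. Any one of the following hypotheses will suffice.

- **(H1)** There is no $\delta>0$ such that all functions on $\{0,1\}^k$ with circuits of size at most $2^{\delta k}$ can be inverted in expected time $O(2^{(1-\delta)k})$.
- **(H2)** There is no $\delta>0$ such that, given $n$ circuits of size at most $n^\delta$ and $n$ inputs, one can decide with bounded error in time $O(n^{2-\delta})$ whether all the inputs are positive.
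- **(H3)** There is no $\delta>0$ such that every family of $n$ circuits of size at most $n^\delta$ has a data structure of $O(n^{3/2})$ words from which a fixed algorithm decides positivity in time $O(n^{1-\delta})$. The time to build the structure is unrestricted.

The *Hitting Set problem* asks, for two lists of $n$ sets, whether some set of the first list meets all sets of the second. It is the complement of a special case of the problem in (H2). Hence (H2) follows from the Hitting Set conjecture (Abboud et al. 2016), even from its weaker form for universes of size $n^\delta$. Likewise, (H3) holds if there is a corresponding lower bound for partial match or exact nearest neighbor search. Both hypotheses allow arbitrary circuits in place of these particular tests.

For $0<\alpha\le1$ and $\varepsilon>0$, call a propagator *$(\alpha,\varepsilon)$-fast* if, on binary switch programs, it has preprocessing time polynomial in $N$ and handles every sequence of at most $N^\alpha$ choices in total time $O(N^{1+\alpha-\varepsilon})$. Such a propagator lets us learn to recognize positive inputs from solved examples.

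**Theorem 5.2.** *Suppose there is an $(\alpha,\varepsilon)$-fast propagator.*

*Then there are $0<\theta<1/100$ and a randomized algorithm as follows. It takes $n$ circuits of size at most $n^\theta$, for large $n$, and $M=O(n^{1-10\theta})$ examples $(x,j)$ with $f_j(x)=1$. In time and space $O(n^{5/4})$, it builds a deterministic test with query time $O(n^{1-10\theta})$ such that:*

1. *For any examples, with probability at least $1-1/n$ the test is sound, that is, it accepts positive inputs only.*
2. *If the examples and one further pair $(x,j)$ are drawn independently from the same distribution, then with probability at least $2/3$ the test is sound and accepts $x$.*

This leads to our main result.

**Theorem 5.3 (Lower bound, II).** *Assume at least one of (H1), (H2) and (H3).*

*Then there is no $(\alpha,\varepsilon)$-fast propagator for any $0<\alpha\le1$ and $\varepsilon>0$. In particular, no implementation of strategy II or VI that receives its choices one at a time handles every coloring sequence in time $O(N^{2-\varepsilon})$, even after polynomial preprocessing.*

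By Theorem 3.2(2), recomputing the maximal support graph after each choice attains the optimal exponent on switch programs, for every $\alpha$.

### 5.3 Delayed checks, dense programs, and Horn formulas

Between strategies VI and V lie those that look for unfounded rules only occasionally. A propagator *with delay $d$* must report $g\in X_Z$ whenever this holds. It must report $g\notin X_Z$ only if this already held $d$ choices earlier. Recomputing after every $d$-th choice achieves delay $d$ in total time $O(N^2/d)$.

**Corollary 5.4.** *Assume at least one of (H1), (H2) and (H3), and let $0<\alpha\le1$ and $\varepsilon>0$.*

*Then no propagator with delay $\lceil N^{1-\alpha}\rceil$ and polynomial preprocessing handles binary switch programs in total time $O(N^{1+\alpha-\varepsilon})$.*

A switch program with $a$ atoms has fewer than $a$ switches, so it can be handled in time $O(a\|\Pi\|)$. Under the Hitting Set conjecture, this is also optimal at every polynomial density.

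**Theorem 5.5 (Lower bound, III).** *Let $\rho\ge1$ and $\varepsilon>0$. Suppose some propagator handles all switch programs with at most $a$ atoms and size at most $a^\rho$ in total time $O(a^{1+\rho-\varepsilon})$, including preprocessing.*

*Then, for some $\delta>0$, the Hitting Set problem over a universe of size $n^\delta$ can be solved with bounded error in time $O(n^{2-\delta})$.*

Finally, negation plays no essential role in the construction.

**Corollary 5.6.** *Assume at least one of (H1), (H2) and (H3), and let $\varepsilon>0$.*

*Then neither of the following can be maintained online in total time $O(N^{2-\varepsilon})$ on instances of size $N$, even after polynomial preprocessing:*

1. *satisfiability of a Horn formula with at most three literals per clause, under deletions of unit clauses;*
2. *the truth of one fact $T(g)$ under deletions from the relation $S$, for the fixed Datalog program with rules $T(x)\leftarrow S(x)$ and $T(x)\leftarrow E(x,y,z),T(y),T(z)$.*

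### 5.4 Summary

Table 1 collects the bounds. Choices arrive one at a time unless stated otherwise.

| Task | Total time | Exponent optimal under |
|---|---|---|
| Strategy V, any program | $O(N)$ | no assumption |
| Strategies II and VI, any program | $O(N^2)$ | (H1), (H2) or (H3) |
| Switch programs, choices known in advance | $O(N)$ | no assumption |
| Switch programs, $N^\alpha$ choices | $O(N^{1+\alpha})$ | (H1), (H2) or (H3) |
| Switch programs, delay $N^{1-\alpha}$ | $O(N^{1+\alpha})$ | (H1), (H2) or (H3) |
| Switch programs, $a$ atoms, size $a^\rho$ | $O(a^{1+\rho})$ | Hitting Set conjecture |

*Table 1. The cost of one coloring sequence.*

## 6 Discussion and related work

Konczak et al. (2006) bound the cost of single applications of their operators. They also observe experimentally that the support check of strategy VI can outweigh the choices it saves. Theorems 3.2 and 5.3 show, conditionally, that this worst-case overhead is independent of the implementation. They do not rank the two strategies on a whole search, since V may need more choices.

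Measuring propagation along a branch is customary in constraint solving. Gent (2013), for instance, proves watched literals optimal in this sense. Source pointers (Simons et al. 2002; Gebser et al. 2012) play the corresponding role for support, and our results conditionally exclude a linear bound for any refinement of them. Other costs of positive recursion have been studied in terms of translation size (Lifschitz and Razborov 2006) and treewidth (Hecher 2022).

Horn satisfiability takes linear time (Dowling and Gallier 1984), even under insertions of clauses (Ausiello and Italiano 1991). For deletions, Ausiello et al. (1997) obtain total time proportional to the number of atoms times the size. Theorem 5.5 and Corollary 5.6 match that bound, and we know of no earlier superlinear lower bound for this problem. If every rule has at most one body atom besides its switch, the problem is decremental graph reachability, which takes near-linear expected total time (Bernstein et al. 2019). Two such atoms therefore mark the threshold.

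Our reductions use several known ideas. The network is Cantor's (1971). Undoing updates is standard in lower bounds on worst-case update time (Abboud and Vassilevska Williams 2014; Henzinger et al. 2015). Kopelowitz et al. (2016) obtain amortized bounds for incremental matching by undoing cheap updates and keeping expensive ones. Covering all positive inputs by repeated halving is a usual boosting argument. The new ingredient is the program of Section 4, in which a solved search can be kept at almost no loss. Keeping random searches, instead of expensive ones, also makes the choices independent of the propagator's coins.

We do not use the exponential time hypothesis, which has recently been refuted; see Strassle and Subercaseaux (2026). The algorithms discussed there take time $2^{O(m/\sqrt{\log m})}$ on formulas of size $m$. This does not contradict (H1), where the circuit may be much larger than its input.

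Our results have two limits. First, they concern choices supplied from outside, so a solver that selects choices to suit its data structure is not covered. Second, they do not settle whether the well-founded model of a given program can be computed in subquadratic time (cf. Lonc and Truszczyński 2001). They show, conditionally, that such an algorithm cannot come from a general subquadratic method for maintaining least models under deletions.

## 7 Conclusion

We have determined, under any one of three hypotheses on exhaustive search, the exponent of unfounded set propagation along a coloring sequence whose choices arrive one at a time. Local propagation takes linear time per sequence, whereas maintaining support takes essentially quadratic time. On the programs considered, delaying the check saves essentially a factor equal to the delay and no more. The distinction between local blockage and global support thus has a precise computational counterpart. Whether the static computation of the well-founded model is equally hard remains open.

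## Appendix A Auxiliary results

**Lemma A.1 (after Cantor 1971).** *Let $K=2^\kappa\ge2$.*

*Then a network with the properties stated in Section 4 can be built in time linear in its size. Given disjoint reserved paths, a path of free vertices from a free entry to a free exit can be found in expected time $O(\log K)$, or deterministically in time $O(K\log^2K)$.*

*Proof.* Let $b$ be least with $2^b\ge4\kappa$, and put $D=b+\kappa$. The vertices are the pairs $(t,z)$ with $0\le t\le2D$ and $z\in\{0,1\}^D$. There is an edge from $(t-1,z)$ to $(t,z')$ if $z$ and $z'$ agree outside coordinate $\min(t,2D+1-t)$. The entries are $(0,0^by)$ and the exits are $(2D,0^by)$, for $y\in\{0,1\}^\kappa$. The bounds on size, depth and degree are immediate.

Fix a free entry $(0,0^by)$. It has a unique path to each of the $2^D$ vertices on level $D$. Up to level $b$, these paths keep the suffix $y$, so they meet no reserved path.

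Consider level $b+i$, where $1\le i\le\kappa$. A reserved path can meet one of our paths there only if its entry agrees with $y$ in the last $\kappa-i$ coordinates. There are at most $2^i$ such entries. Each vertex on this level leads to $2^{\kappa-i}$ vertices on level $D$. Summing over $i$, at most $\kappa2^\kappa\le2^D/4$ of our paths are obstructed.

The same count applies from a free exit. So at least half of the vertices on level $D$ give a free path from the entry to the exit. Each candidate is checked in time $O(D)$, and we try candidates at random or in order. ∎

A *trial* of $x$ with budget $B$ feeds the choices that load $x$ to a propagator, stops it after $B$ steps, and restores its previous state. The trial *succeeds* if the load is completed and the last report is $g_K\in X_Z$.

**Lemma A.2.** *Let a propagator and an integer $\tau\ge1$ be given.*

*Then its error per report can be reduced to $2^{-\tau}$ at the cost of a factor $O(\tau)$ in time, for every sequence chosen independently of its coins. A trial with budget $B$ takes time $O(B+\ell)$ and has no effect on later reports.*

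*Proof.* Run $O(\tau)$ independent copies and take the majority. For a trial, record every overwritten word and restore these words afterwards, together with the registers and the positions on the random tapes. ∎

In all reductions below, the rounds and their paths are selected independently of the propagator's coins. For each fixed $x$, the error bound therefore applies to these rounds followed by the loading of $x$.

## Appendix B Proofs

### B.1 Section 3

**Proof of Theorem 3.1.** For $Z\subseteq\Sigma$, define a coloring $C^Z$.

- $C^Z_\oplus$ consists of the rules for $\mathit{off}_\sigma$ with $\sigma\in Z$, and the rules of $\Delta$ whose body is contained in $\mathit{Cn}(\Delta)$.
- $C^Z_\ominus$ consists of the rules for $\mathit{on}_\sigma$ with $\sigma\in Z$, and the rules of $\Delta$ whose body is not contained in $X_Z$.

These sets are disjoint because $\mathit{Cn}(\Delta)\subseteq X_Z$.

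Every closed coloring containing the choices for $Z$ extends $C^Z$. Indeed, $\mathcal P$ colors the rules for $\mathit{on}_\sigma$ with $\sigma\in Z$, which are blocked. By induction, it also colors the rules of $\Delta$ in $C^Z_\oplus$. Operator $\mathcal U$ then colors the rest of $C^Z_\ominus$.

Conversely, $C^Z$ is closed. The rules of a switch outside $Z$ are supported and neither blocked nor unblocked. The rules of a switch in $Z$ already have the colors prescribed by $\mathcal P$. A rule of $\Delta$ is supported iff it lies in $C^Z_\oplus$, and unsupported iff it lies in $C^Z_\ominus$. Finally, the rules outside $C^Z_\ominus$ derive all of $X_Z$ once negative bodies are deleted, so $\mathcal U$ adds nothing.

Thus propagation yields $C^Z$. In it, the rules of every switch outside $Z$ are supported and uncolored, so any such switch can be turned off next. The coloring $C^\Sigma$ is total because $X_\Sigma=\mathit{Cn}(\Delta)$. The last claim holds because the goal rule is the only rule for $g$. ∎

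**Proof of Theorem 3.2.**

1. For each atom, record whether it heads a rule in $C_\oplus$, and count its rules outside $C_\ominus$. For each rule, count the positive and the negative body literals not yet established. Until a failure occurs, each rule is colored once and each atom is decided once. So each occurrence of an atom is visited a constant number of times. The final step is also linear.

2. Operator $\mathcal U$ is a least model computation and takes time $O(N)$ (Dowling and Gallier 1984). Within each closure, every application but the last colors a new rule. Every choice also colors a new rule, so there are $O(N)$ applications in all. For a switch program, compute $X_Z$ once per choice.

3. Compute $X_Z$ for the final set $Z$. Then restore the facts $\mathit{on}_\sigma$ in reverse order, continuing the same forward chaining. ∎

### B.2 Section 4

**Proof of Theorem 4.1.** Let round $i\le h$ have loaded $x^i$ and committed to $f_{j_i}$. The paths $P_1,\dots,P_h$ are disjoint. By Definition 4, an edge is on iff it belongs to one of them or both its ends are free. The entries $p_i$ with $i>h$ are free.

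First, $g_0,\dots,g_h\in X_Z$. Suppose $g_{i-1}\in X_Z$ with $i\le h$. Rules (2) and (3) carry $\Lambda(x^i)$ along $P_i$. By (1), we obtain $\mathit{ack}(o_{j_i})$. Rules (4) carry it back along $P_i$, and (5) gives $g_i$.

"$\Leftarrow$": Let $f_j$ be free with $f_j(x)=1$. By Lemma A.1, every $p_i$ with $i>h$ has a path of free vertices to $o_j$, and all edges of these paths are on. The path from $p_{h+1}$ carries $\Lambda(x)$ to $o_j$, so $\mathit{ack}(o_j)\in X_Z$. By (4), $\mathit{ack}(p_i)\in X_Z$ for all $i>h$. By (5), $g_K\in X_Z$.

"$\Rightarrow$": Suppose no free circuit accepts $x$. Let $Y$ consist of

- $g_0,\dots,g_h$ and all $\mathit{on}_\sigma$ with $\sigma\notin Z$;
- all atoms $\mathit{val}(u,\lambda)$ and $\mathit{ack}(u)$ for busy $u$, and all private atoms of busy circuits;
- the atoms $\mathit{val}(u,\lambda)$ for free $u$ and $\lambda\in\Lambda(x)$;
- for each free $f_j$, the private atoms that $\Delta_j$ derives from the atoms $\mathit{val}(o_j,\lambda)$ with $\lambda\in\Lambda(x)$.

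We check that $Y$ is closed under all rules of the basic part.

- For (2) with $i\le h$, the entry is busy. For $i=h+1$, the switch is on only if $\lambda\in\Lambda(x)$. For $i>h+1$, we have $g_{i-1}\notin Y$.
- For (3) and (4), an edge that is on joins two busy or two free vertices, and $Y$ treats its two ends alike.
- For a busy circuit, $Y$ contains every head of $\Delta_j$. For a free circuit, closure follows from (1) and $f_j(x)=0$.
- For (5) with $i\le h$, the head is in $Y$. For $i>h$, we have $\mathit{ack}(p_i)\notin Y$.

Hence $X_Z\subseteq Y$, and $g_K\notin X_Z$ because $h<K$. ∎

### B.3 Section 5

**Proof of Theorem 5.1.** We may assume $k\ge6$. Put $K=2^{\lceil k/2\rceil}$ and $R=K/8$. Write each key as $z=(w,j)$, where $j$ ranges over $K$ values and $w$ over at most $K$ values. Define
$$f_j(w,y)=1\iff F(w,j)=y .$$
These functions have circuits of size $O(s)$, so $\Pi(f_1,\dots,f_K)$ has size $N=O(Ksk^2)$. Reduce the error of the propagator to $1/(8K)$ by Lemma A.2. Its total time is then at most some $T=O(kN^\beta)$.

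*A random process.* Draw independent uniform keys $z_t=(w_t,j_t)$ for $1\le t\le R$. In step $t$, do nothing if $f_{j_t}$ is busy. Otherwise, load $(w_t,F(z_t))$ and commit to $f_{j_t}$. Let $A_t$ be the time that the propagator spends on the load in step $t$, with $A_t=0$ if nothing is done.

All steps together form one coloring sequence, so $\sum_tA_t\le T$. Let $r$ be independent and uniform in $\{1,\dots,R\}$. Then $\mathbb E[A_r]\le T/R$. With $B=8T/R$, Markov's inequality gives $\Pr[A_r>B]\le1/8$. Moreover, $f_{j_r}$ is busy before step $r$ with probability at most $R/K=1/8$.

*The algorithm.* Given $y$, choose $r$ and run steps $1,\dots,r-1$. Then, for every $w$, run a trial of $(w,y)$ with budget $B$. At the first success, evaluate $F(w,j)$ for all $j$, output a preimage if there is one, and stop.

*Correctness.* Let $y=F(w^*,j^*)$ for a uniform key. This key is independent of the steps performed. So the state reached and the key $(w^*,j^*)$ have the same joint distribution as the state before step $r$ and $z_r$. With probability at least $3/4$, therefore, $f_{j^*}$ is free and loading $(w^*,y)$ takes at most $B$ steps.

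With probability at least $7/8$, the final reports for all of the at most $K$ possible loads are correct. If both events occur, Theorem 4.1 shows that some trial succeeds and that the first success yields a preimage. This happens with probability at least $5/8$.

*Time.* Building the program and running the steps takes expected time $O(T)$, by Lemma A.1. The trials take time $O(K(B+s))=O(T)$, and the final search takes time $O(Ks)$. Finally, $T=2^{\beta k/2}s^{O(1)}$ because $k\le s$. ∎

**Proof of Theorem 5.2.** We may assume $\varepsilon\le\alpha$. Fix $c\ge2$ such that the propagator's preprocessing time and range of addresses are $O(N^c)$. Put
$$\gamma=\frac1{8c},\qquad\theta=\frac{\gamma\varepsilon}{40}.$$
Let $K$ be the power of two with $n^\gamma/2<K\le n^\gamma$, and let $s\le n^\theta$ bound the circuit sizes.

*Parameters.* Split the circuits into $G=\lceil n/K\rceil$ groups of $K$, padding with circuits that reject everything. Choose $L=\Theta(s\log^2K)$ such that a round has at most $L$ choices and the program of a group has size at most $N=KL$. Then $L=O(K^{\varepsilon/20})$. Put
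$$R=\lfloor N^\alpha/L\rfloor,\qquad M=\lceil GRK^{-\varepsilon/2}\rceil .$$
For large $n$, we have $1\le R\le K$. Any $R$ rounds comprise at most $N^\alpha$ choices.

Run a separate propagator for each group, with error at most $2^{-\ell}/(nG)$. By Lemma A.2, this costs a factor $O(L)$. So $R$ rounds in one group take time at most some $T=O(LN^{1+\alpha-\varepsilon})$, and
$$T/R=O(L^2N^{1-\varepsilon})=O(L^3K^{1-\varepsilon})=O(K^{1-3\varepsilon/4}).$$
Set $B=4GT/M$. Then $B\le4(T/R)K^{\varepsilon/2}=O(K^{1-\varepsilon/4})$.

*Construction.* Call a group *full* once it has played $R$ rounds. Call a circuit *retired* if it is busy or its group is full. Step $t$ takes the example $(x_t,j_t)$. If $f_{j_t}$ is retired, it does nothing. Otherwise, it loads $x_t$ in the group of $f_{j_t}$ and commits to $f_{j_t}$.

Choose $r$ uniformly from $\{1,\dots,M\}$ and run steps $1,\dots,r-1$. Store the states and random tapes of all propagators, together with the list of retired circuits. Since $N\le K^2$ for large $n$, this takes time and space $O(GLN^c)=O(nK^{2c})=O(n^{5/4})$.

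On a query $x$, the test evaluates all retired circuits. It also runs a trial of $x$ with budget $B$ in every group that is not full. It accepts if a circuit accepts or a trial succeeds.

*Query time.* At most $M$ circuits are busy, and at most $M/R$ groups are full. So the number of retired circuits is at most
$$M+KM/R\le2KM/R\le2K(GK^{-\varepsilon/2}+1)=O(nK^{-\varepsilon/2}).$$
This also bounds $M$. Evaluating the retired circuits costs $O(s)$ each, and the trials cost $O(G(B+L))$ together. Both totals are $O(nK^{-\varepsilon/4})=O(n^{1-10\theta})$.

*Property 1.* The rounds are independent of the propagators' coins. Take a union bound over the $G$ groups and the $2^\ell$ inputs. With probability at least $1-1/n$, every possible load ends with a correct report. In that event, the test is sound by Theorem 4.1.

*Property 2.* Imagine running all $M$ steps. Let $A_t$ be the time spent on the load in step $t$, or zero if there is none. Each group plays at most $R$ rounds, so $\sum_tA_t\le GT$. By Markov's inequality, $\Pr[A_r>B]\le1/4$.

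The further pair $(x,j)$ can take the place of example $r$ without changing the distribution. Hence, with probability at least $3/4$, either $f_j$ is retired or loading $x$ in its group takes at most $B$ steps. If the event of Property 1 also occurs, the test is sound and accepts $x$. Both occur with probability at least $3/4-1/n\ge2/3$. ∎

**Proof of Theorem 5.3.** Suppose there is an $(\alpha,\varepsilon)$-fast propagator. Take $\theta$ from Theorem 5.2 and put $\delta=\theta/4$. We refute all three hypotheses.

*(H1).* Put $n=2^{\lceil k/2\rceil}$ and define $f_j(w,y)$ as in the proof of Theorem 5.1. These circuits have size $O(2^{\delta k})\le n^\theta$ for large $k$. A uniform key $(w,j)$ gives the example $((w,F(w,j)),j)$. Build a test from such examples.

Given $y$, apply the test to $(w,y)$ for every $w$. At the first acceptance, search through all $j$ and stop. By Property 2, this finds a preimage with probability at least $2/3$. The time is $O(n^{5/4}+n^{2-10\theta})=O(2^{(1-\delta)k})$.

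*(H2).* Maintain a set $Q$, initially containing all given inputs. Repeat the following $\lceil3\log_2n\rceil$ times, or until $Q$ is empty.

1. Draw $M$ independent uniform elements of $Q$, and find for each the first accepting circuit by exhaustive search. If one of them is not positive, answer no.
2. Build a test from these examples and delete from $Q$ the inputs it accepts.

Answer yes iff $Q$ becomes empty.

If all inputs are positive, Property 2 shows that each repetition leaves at most a third of $Q$ in expectation. So $Q$ becomes empty with probability $1-o(1)$. If some input is not positive, Property 1 shows that it is deleted with probability $O(\log n/n)$. Each repetition takes time $O(Mn^{1+\theta}+n^{5/4}+n^{2-10\theta})=O(n^{2-9\theta})$.

*(H3).* Let $Q$ be any nonempty set of positive inputs. Apply Property 2 to the uniform distribution on $Q$, pairing each input with its first accepting circuit. By averaging, some sound test accepts at least half of $Q$.

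Start with all positive inputs and repeat on those not yet accepted. After at most $\ell+1\le n^\theta+1$ repetitions, none is left. Together, the resulting tests decide positivity exactly. They occupy $O(n^{5/4+\theta})$ words and have total query time $O(n^{1-9\theta})$.

The last sentence of the theorem is the case $\alpha=1$, by Theorem 3.1. ∎

**Proof of Corollary 5.4.** Suppose such a propagator exists. Choose an integer constant $\mu$ with $\mu\ge1+8\mu^{1-\alpha}$. Given a binary switch program of size at most $N$, add $\lfloor2\mu^{1-\alpha}N\rfloor$ dummy switches that do not occur in $\Delta$. The new size is at most $\mu N$.

Run the delayed propagator with the bound $\mu N$, so that its delay is $d=\lceil(\mu N)^{1-\alpha}\rceil$. After each real choice, turn off $d$ dummy switches and return the last report. This report must be correct with probability at least $2/3$, because the dummy choices do not affect $g$. The dummy switches suffice for $N^\alpha$ real choices. We obtain an $(\alpha,\varepsilon)$-fast propagator, contradicting Theorem 5.3. ∎

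**Proof of Theorem 5.5.** We may assume $\varepsilon\le1$. Let the universe have size $\ell\le n^\delta$, and identify its subsets with vectors in $\{0,1\}^\ell$. Let $K$ be the least power of two with $K\ge n^{1/\rho}$, so that $K\le2n$. Split the second list into $K$ parts of at most $\lceil n/K\rceil$ sets. Let $f_j(x)=1$ iff $x$ is disjoint from some set in part $j$. There is no hitting set iff all sets of the first list are positive.

In Definition 3, let $\Delta_j$ contain, for each set $S$ in part $j$, the rule with head $\mathit{ack}(o_j)$ and body $\{\mathit{val}(o_j,(m,0))\mid m\in S\}$. Equivalence (1) holds, and hence so does Theorem 4.1. For a suitable $L=\Theta(\ell\log^2n)$, the program has at most $a=KL$ atoms and size at most $K^\rho L\le a^\rho$. With its error reduced to $2^{-\ell}/n$, the propagator takes total time
$$T=O(La^{1+\rho-\varepsilon})=nK^{1-\varepsilon}L^{O(1)}.$$

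Build the test from the proof of Theorem 5.2 with one group, $R=M=\lceil K^{1-\varepsilon/2}\rceil$ and $B=4T/M$. The group never becomes full, since fewer than $M$ steps are run. Properties 1 and 2 follow by the same arguments. A query takes time
$$O(B+M\lceil n/K\rceil\ell)=nK^{-\varepsilon/2}L^{O(1)}.$$
Finding the examples costs $O(Mn\ell)$, and building the test costs $O(T+MK\log^2K)$.

The procedure used for (H2) therefore takes time $n^2K^{-\varepsilon/2}L^{O(1)}$. Since $K\ge n^{1/\rho}$, this is $O(n^{2-\delta})$ for small enough $\delta$. ∎

**Proof of Corollary 5.6.** Let a binary switch program be given.

For item 1, read $\Delta$ as a set of Horn clauses. Add the unit clauses $\mathit{on}_\sigma$ for all switches, and the clause $\neg g$. After the units for $Z$ are deleted, the formula is satisfiable iff $g\notin X_Z$.

For item 2, let $S$ contain the facts of $\Delta$ and the atoms $\mathit{on}_\sigma$ with $\sigma\notin Z$. Let $E$ contain $(p,q,q')$ for each rule $p\leftarrow q,q'$, and $(p,q,q)$ for each rule $p\leftarrow q$. The least model interprets $T$ as $X_Z$.

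In either case, an algorithm with the stated time bound is a $(1,\varepsilon)$-fast propagator, contradicting Theorem 5.3. ∎
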